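\documentclass{article}
\usepackage{fullpage}
\usepackage[title]{appendix}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{The Minimax Theorem for Maximum Entropy:\\ A Short Proof via Weighted Excess Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum von Neumann entropy principle of Wu and Farnia rests on a minimax theorem for losses that are affine in the state and convex in the action. They derive this theorem from Kakutani's fixed point theorem. The known elementary proofs use separation, induction, integration, or limits of approximate solutions. In this paper, we prove the full theorem in a few lines with none of these tools. We subtract the maximum entropy from the loss, divide by $1+\|\rho\|^2$, and choose the action whose worst case is smallest. If that worst case were positive, it would occur at a single state, and mixing in a Bayes act for that state would lower it. The chosen action is therefore exactly minimax. The only prerequisites are compactness and the parallelogram identity.
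\end{abstract}

\section{Introduction}

Entropy can be read as the smallest loss that a decision maker can achieve once the state of Nature is known. Logarithmic loss gives Shannon entropy when the states are probability vectors, and it gives the \emph{von Neumann entropy (VNE)}
\begin{equation}
S(\rho)\;=\;-\Tr(\rho\log\rho)
\end{equation}
when they are density matrices. If the state is only known to lie in a set $\Gamma$, the principle of Jaynes \cite{Jaynes} recommends the member of $\Gamma$ with the largest entropy. Gr\"unwald and Dawid \cite{GD} justified this recommendation through a zero-sum game against Nature.

Recently, Wu and Farnia \cite{WF} carried this justification over to density matrices and applied it to kernel learning. Their main theorem \cite[Theorem~1]{WF} comes down to an exchange of quantifiers. Let $L(\rho,q)$ be the loss of action $q$ in state $\rho$, and let $v$ be the maximum entropy over $\Gamma$. By definition, each state has an action with loss at most $v$. The theorem says that one action has loss at most $v$ in every state. How little is needed to produce that action?

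In this paper, we show that it suffices to take
\begin{equation}
q^\star\;\in\;\arg\min_{q}\ \max_{\rho\in\Gamma}\ \frac{L(\rho,q)-v}{1+\|\rho\|^2}.
\label{eq:intro}
\end{equation}
The denominator does two jobs. Because it is strictly convex, a positive maximum in \eqref{eq:intro} can be attained at only one state, and we already know how to act against one state. Because it is positive, it does not affect the inequality $L\le v$, so there is no approximation to remove afterwards. The theorem itself is classical, and our contribution is the proof. Appendix~\ref{app:main} gives it in full, without auxiliary lemmas.

\section{Related Work}

The theorem of \cite{WF} is a case of the concave--convex minimax theorem, which began with von Neumann \cite{vN} and was generalized by Kneser, Fan, and Sion \cite{Kneser,Fan,Sion}, among others. Many proofs avoid fixed points. Some reduce to finitely many states and then use either separation, for instance in the form of Lagrange multipliers \cite{BZ}, or induction \cite{Kneser,Komiya,Kindler}. Others run a no-regret algorithm \cite{FS}. The most recent elementary proof that we know is Calder's simplification \cite{Calder} of an argument of Nikaid\^o \cite{Nikaido}. It minimizes the integral of the squared violations of the saddle inequality, takes a first variation, and integrates again to exploit skew-symmetry.

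The closest earlier argument is the perturbation proof found in the books of Karlin \cite{Karlin} and of Ekeland and Temam \cite{ET}. It first treats strictly convex losses, for which best responses are unique, and then reaches the general case by adding a strictly convex term and letting it vanish. We owe to that proof the idea of obtaining uniqueness from strict convexity. Ricceri \cite{Ricceri} studies the link between uniqueness and minimax equalities in much greater generality.

Two further devices are borrowed. Optimizing a ratio with a positive denominator, and contradicting optimality by mixing two strategies, both appear in Loomis's inductive proof for matrix games \cite{Loomis}. The increasing open cover that selects our mixture is the one in the usual proof of Dini's theorem. Our proof differs from these works in centering the loss at the maximum entropy and placing the strictly convex function in the denominator. This removes both the limits of the perturbation proof and the induction of Loomis. We are not aware of an earlier proof that does so.

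\section{Preliminaries}

\subsection{Compactness}
\label{sec:compact}

We use two standard properties of a nonempty compact set. First, an upper semicontinuous function on it has a maximum, and a lower semicontinuous function has a minimum. In particular, a pointwise infimum of continuous functions has a maximum, and a pointwise supremum of continuous functions has a minimum. Second, if an increasing sequence of relatively open subsets covers the set, then one of them is the whole set.

\subsection{A Quadratic Weight}

On a Euclidean space, let $w(\rho):=1+\|\rho\|^2$. This weight is positive and continuous, and the parallelogram identity gives
\begin{equation}
w\Bigl(\frac{\rho+\rho'}{2}\Bigr)\;=\;\frac{w(\rho)+w(\rho')}{2}-\frac{\|\rho-\rho'\|^2}{4}.
\label{eq:mid}
\end{equation}

\section{Maximum Entropy as a Minimax Equilibrium}

\subsection{The Game and Its Generalized Entropy}

We keep the notation of \cite{WF}. The game consists of a set $\Gamma$ of states, a set $\Q$ of actions, and a loss $L:\Gamma\times\Q\to\mathbb{R}$. Its \emph{generalized entropy} and \emph{minimax value} are
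\begin{equation}
H(\rho)\;:=\;\inf_{q\in\Q}L(\rho,q),
\qquad
V_\Gamma\;:=\;\inf_{q\in\Q}\ \sup_{\rho\in\Gamma}L(\rho,q).
\end{equation}
An action $q$ with $L(\rho,q)=H(\rho)$ is called a \emph{Bayes act} for $\rho$.

\subsection{The Minimax Theorem via Weighted Excess Loss}

The following statement has the same hypotheses and conclusions as \cite[Theorem~1]{WF}.

\begin{theorem}[Linear-in-State Minimax Theorem]
\label{thm:main}
Suppose that $\Gamma$ and $\Q$ are nonempty compact convex sets in finite-dimensional Euclidean spaces, and that $L$ is continuous, affine in the state, and convex in the action. Then:
\begin{enumerate}
\item The order of play does not change the value:
\[
\inf_{q\in\Q}\ \sup_{\rho\in\Gamma}L(\rho,q)\;=\;\sup_{\rho\in\Gamma}\ \inf_{q\in\Q}L(\rho,q).
\]
\item Some pair $(\rho^\star,q^\star)\in\Gamma\times\Q$ is a saddle point:
\[
L(\rho,q^\star)\;\le\;L(\rho^\star,q^\star)\;\le\;L(\rho^\star,q)
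\qquad\text{for all }\rho\in\Gamma,\ q\in\Q.
\]
\item Every such pair satisfies
\[
H(\rho^\star)\;=\;\sup_{\rho\in\Gamma}H(\rho)\;=\;V_\Gamma\;=\;L(\rho^\star,q^\star).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof has a simple picture. Each action gives a plane over $\Gamma$, namely the graph of $L(\cdot,q)$. With $v=\max_\Gamma H$, lower the paraboloid $v+m\,w$ by decreasing $m$ for as long as one of these planes stays beneath it. If the process stopped at some $m>0$, that plane would touch the paraboloid at a single point. A slight tilt toward a Bayes act for that point would detach it, and the process could continue. Hence the paraboloid flattens all the way to the constant $v$.

Table~\ref{tab:compare} lists the steps of earlier proofs that this argument avoids. It replaces them with one minimization and one mixture of two actions. In particular, it examines Nature's response to a single action, so it never needs to know how best responses vary.

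\begin{table}[ht]
\caption{Steps of earlier proofs that do not occur in Appendix~\ref{app:main}.}
\label{tab:compare}
\centering
\small
\begin{tabular}{lp{0.62\textwidth}}
\toprule
\textbf{Approach} & \textbf{Steps avoided}\\
\midrule
Fixed point \cite{WF} & Closed graph of the best-response correspondence; Kakutani's theorem.\\
Separation \cite{BZ} & Reduction to finitely many states; a separation or multiplier theorem.\\
Induction \cite{Kneser,Komiya,Kindler} & Reduction to finitely many states; a separate argument for two states; induction on their number.\\
No-regret play \cite{FS} & An iterative algorithm; its regret bound; a limit in the number of rounds.\\
Integral penalty \cite{Nikaido,Calder} & Integration over the strategy sets; differentiation under the integral; a second integration and an exchange of variables.\\
Perturbation \cite{Karlin,ET} & A preliminary theorem for strictly convex losses; convergence of best responses along a segment; a second limit to remove the perturbation.\\
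\bottomrule
\end{tabular}
\end{table}

\subsection{The Case of von Neumann Entropy}

Fix $0<\varepsilon\le 1/n$, and let $\D_{n,\varepsilon}$ be the set of real symmetric $n\times n$ matrices $\sigma$ with $\Tr(\sigma)=1$ and $\sigma\succeq\varepsilon I$. Taking $L_{\log}(\rho,\sigma):=-\Tr(\rho\log\sigma)$ as the loss recovers \cite[Corollary~1]{WF}.

\begin{corollary}[Maximum VNE Equilibrium]
\label{cor:vne}
Let $\Gamma\subseteq\D_{n,\varepsilon}$ be nonempty, compact, and convex. Then $S$ has a maximizer $\rho^\star$ on $\Gamma$ for which $(\rho^\star,\rho^\star)$ is a saddle point of $L_{\log}$ on $\Gamma\times\D_{n,\varepsilon}$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:vne}.
\end{proof}

\begin{appendices}

\section{Proofs and Additional Remarks}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

All extrema below are attained, by Section~\ref{sec:compact}. Let $\rho^\star$ maximize $H$, put $v:=H(\rho^\star)$, and let $q^\star$ attain
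\[
m\;:=\;\min_{q\in\Q}\ \max_{\rho\in\Gamma}\ \frac{L(\rho,q)-v}{w(\rho)}.
\]
In terms of the slack $s_q(\rho):=v+m\,w(\rho)-L(\rho,q)$, this says that
\begin{equation}
s_{q^\star}\ge0\ \text{ on }\Gamma,
\qquad\text{and no $s_q$ is positive on all of }\Gamma.
\label{eq:slack}
\end{equation}

Suppose that $m>0$. By \eqref{eq:slack}, $s_{q^\star}$ has a zero $\bar\rho$. It has no other, since by \eqref{eq:mid} and affinity of $L(\cdot,q^\star)$ it would be negative midway between two zeros. Let $\bar q$ be a Bayes act for $\bar\rho$. Then $L(\bar\rho,\bar q)=H(\bar\rho)\le v$, so $s_{\bar q}(\bar\rho)>0$. The relatively open sets
\[
\bigl\{\rho\in\Gamma:\ k\,s_{q^\star}(\rho)+s_{\bar q}(\rho)>0\bigr\},\qquad k=1,2,\dots,
\]
increase with $k$. They cover $\Gamma$, because they contain $\bar\rho$ and $s_{q^\star}>0$ elsewhere. So one of them equals $\Gamma$. For that $k$ and $q:=(kq^\star+\bar q)/(k+1)\in\Q$, convexity of $L$ in the action gives
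\[
s_q\;\ge\;\frac{k\,s_{q^\star}+s_{\bar q}}{k+1}\;>\;0\quad\text{on }\Gamma,
\]
contradicting \eqref{eq:slack}.

Hence $m\le0$. Together with $v=H(\rho^\star)$, this gives
\begin{equation}
L(\rho,q^\star)\;\le\;v\;\le\;L(\rho^\star,q)
\qquad\text{for all }\rho\in\Gamma,\ q\in\Q.
\label{eq:final}
\end{equation}
The two inequalities yield $V_\Gamma\le v\le V_\Gamma$, which is item~1. At $(\rho^\star,q^\star)$ they yield $L(\rho^\star,q^\star)=v$, so \eqref{eq:final} is item~2. Any saddle point $(\rho',q')$ has $V_\Gamma\le L(\rho',q')=H(\rho')\le v=V_\Gamma$, which is item~3. \qed

\subsection{Proof of Corollary~\ref{cor:vne}}
\label{app:vne}

As in \cite{WF}, the specialization uses two standard matrix facts. The logarithm is operator concave on positive definite matrices \cite[Chapter~V]{Bhatia}, so the continuous loss $L_{\log}$, which is linear in $\rho$, is convex in $\sigma$. Klein's inequality \cite[Chapter~11]{NC} states that $L_{\log}(\rho,\sigma)\ge S(\rho)$ for positive definite density matrices, with equality exactly when $\sigma=\rho$. Thus, with $\Q=\D_{n,\varepsilon}$, we have $H=S$ on $\Gamma$, and the only Bayes act for $\rho$ is $\rho$ itself. Theorem~\ref{thm:main} provides a saddle point $(\rho^\star,\sigma^\star)$ in which $\rho^\star$ maximizes $S$. Since $\sigma^\star$ is a Bayes act for $\rho^\star$, it equals $\rho^\star$. \qed

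\subsection{Remarks on the Argument}

Neither of the following remarks is needed above.

\begin{remark}[Dividing is exact]
By \eqref{eq:final} we have $m=0$, so the minimizers in \eqref{eq:intro} are precisely the minimax actions. An additive penalty lacks this property. Take $\Gamma=[0,2]$, $\Q=[-1,1]$, and $L(\rho,q)=(\rho-1)q$, whose only minimax action is $0$. For $0<\delta\le\frac12$, the quantity $\max_\rho\,[L(\rho,q)-\delta\rho^2]$ is at least $-\delta$, with equality exactly when $\rho=1$ is the maximizer, that is, when $q=2\delta$. The penalized game therefore selects the wrong action for every such $\delta$.
\end{remark}

\begin{remark}[Weaker hypotheses]
The same proof applies when $L$ is only concave and upper semicontinuous in $\rho$, and convex and lower semicontinuous in $q$. The extrema are still attained, the slacks are lower semicontinuous so that the covering sets remain open, and concavity suffices in the midpoint step. The argument thus also proves the concave--convex saddle point theorem of \cite[Theorem~4]{Calder}, at the same length.
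\end{remark}

\end{appendices}

\end{document}
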